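\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\sumd}[1]{\sideset{}{'}\sum_{n=0}^{#1}}
\newcommand{\SN}{\mathcal{S}_N}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Convergence Rates of Matrix Chebyshev Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a real matrix with spectrum in $[-1,1]$, and let $f$ have a derivative of sufficiently high order that is of bounded variation. Sharon and Shkolnisky bounded the rate at which the Chebyshev expansion of $f$, evaluated at $A$, converges to $f(A)$, in terms of that order and of the largest Jordan block of $A$. We derive their rates from one observation: $h(A)$ is a linear function of finitely many derivatives of $h(\cos\theta)$. The rates then follow from the decay of Fourier coefficients, for interior and endpoint eigenvalues at once. We also recover their explicit constant, in which the size of the matrix does not appear, without using duality of norms.
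\end{abstract}

\section{Introduction}

We consider the approximation of $f(A)$, where $f \colon [-1,1]\to\R$ has finitely many derivatives and $A$ is a real $k\times k$ matrix with spectrum in $[-1,1]$. If $A$ is diagonalizable, $f(A)$ depends only on the values of $f$ at the eigenvalues, and any uniform polynomial approximation of $f$ yields an approximation of $f(A)$. If the largest Jordan block of $A$ has size $m>1$, then derivatives of $f$ up to order $m-1$ enter as well \cite[Chapter 1]{Higham}. A natural approximation in either case is $\SN(f)(A)$, where $\SN(f)$ is the Chebyshev expansion of $f$ truncated at degree $N$. The question is how much smoothness a given rate of convergence requires.

For scalars the answer is classical: an $r$-th derivative of bounded variation gives an error $O(N^{-r})$, see \cite[Chapter 7]{Trefethen}. For matrices it was given by Sharon and Shkolnisky \cite{SS}. They proved that the error is $O(N^{2m-2-r})$ when $r>2m-2$, and that it is $O(N^{m-1-r})$ when $r>m-1$ and the nontrivial Jordan blocks avoid $\pm1$. Following an idea of Mathias \cite{Mathias}, they also obtained, for smoother $f$, a bound whose constant does not involve $k$. A related difference between endpoints and interior points is found by Wang \cite{Wang}, who differentiates expansions of scalar functions with an algebraic singularity. Chebyshev expansions of non-normal matrices with real spectrum have also been used in quantum algorithms \cite{LowSu}. We know of no proof of the theorems of \cite{SS} other than those given there.

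\subsection*{Our contribution}

The rates in \cite{SS} are obtained by estimating the entries of the Chebyshev polynomials $T_n$ on Jordan blocks. This uses the extremal property of $T_n^{(j)}(1)$ in the general case, and an induction on the Chebyshev differential equation in the interior case. It also uses the coefficient bound of \cite{Trefethen} and a separate theorem identifying the sum of the matrix series. The bound that does not involve $k$ has its own proof, based on an auxiliary operator, a trace identity and the duality theorem for norms.

We replace the entrywise estimates by a qualitative fact. If $h(\cos\theta)$ vanishes to high enough order at the angles corresponding to the eigenvalues, then $h(A)=0$. By linear algebra alone, $\norm{h(A)}$ is therefore bounded by finitely many derivatives of $h(\cos\theta)$ (Lemma~\ref{lem:main}). For $h=f-\SN(f)$, the function $h(\cos\theta)$ is the tail of a Fourier series, and its derivatives are bounded immediately. This gives convergence, the value of the limit and the rate in one step (Theorem~\ref{thm:main}), with no estimate of the derivatives $T_n^{(j)}$. The gap between $m-1$ and $2m-2$ has a single cause: $\cos\theta-\lambda$ has simple zeros when $\abs{\lambda}<1$ and double zeros when $\abs{\lambda}=1$.

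Table~\ref{tab:results} shows how the rates of \cite{SS} are read off from Theorem~\ref{thm:main}. Our constant is formed from $f$ and the matrices $T_n(A)$, measured in the given norm, and contains no factor depending on $k$. It is thus independent of the size in the same sense as the constant of \cite[Theorem 3.9]{SS}, and this costs no extra smoothness. Both constants depend on $A$, as they must (Section~\ref{sec:examples}). The explicit integral constant of \cite[Theorem 3.9]{SS} is recovered in Theorem~\ref{thm:integral}. An elementary bound on $T_n^{(j)}$, which we prove, is used only for this and for estimating our own constant.

The ingredients have familiar relatives. The passage to cosine series is standard, and is recalled in \cite{SS} and used in \cite{Wang}. The exchange of two derivatives in $\theta$ for one in $x$ is the phenomenon behind Whitney's theorem on even functions \cite{Whitney}. The linear algebra step is the one used to describe distributions supported at a point \cite[Chapter 6]{Rudin}. None of these results is assumed here.

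\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c||c|c}
Result in \cite{SS} & The matrix & $r$ & Rate in \cite{SS} & $d$ & Theorem~\ref{thm:main} \\ \hline\hline
Theorems 3.3, 3.4 & general & $2m-1$ & convergence & $2m-2$ & $N^{-1}$ \\
Corollary 3.6 & $\delta$-condensed & $m$ & convergence & $m-1$ & $N^{-1}$ \\ \hline
Theorem 3.7 & general & $2m-1+\ell$ & $(N-r)^{-\ell-1}$ & $2m-2$ & $N^{-\ell-1}$ \\
Corollary 3.8 & $\delta$-condensed & $m+\ell$ & $(N-r)^{-\ell-1}$ & $m-1$ & $N^{-\ell-1}$ \\ \hline
Theorem 3.9 & general & $2m+2\ell+1$ & $(N-\ell)^{-\ell}$ & $2m-2$ & $N^{-2\ell-3}$ \\
Corollary 3.10 & $\delta$-condensed & $m+\ell$ & $(N-\ell)^{-\ell}$ & $m-1$ & $N^{-\ell-1}$
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}. In every row the spectrum of $A$ lies in $[-1,1]$, $f^{(r-1)}$ is absolutely continuous and $f^{(r)}$ has bounded variation. The last two rows are the size-independent bounds of \cite{SS}.}
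\label{tab:results}
\end{table}

\subsection*{The structure of the paper}

Section~\ref{sec:background} fixes the notation and records the decay of Fourier coefficients. Section~\ref{sec:main} contains the main lemma, the convergence rates and a discussion of the constants. Section~\ref{sec:examples} works out two small examples. Two short integrations by parts are carried out in Appendix~\ref{apx:proofs}.

\section{Background and notation} \label{sec:background}

For $h\in C^d([-1,1])$, with one-sided derivatives at the endpoints, we write
\[ \widetilde h(\theta)=h(\cos\theta), \qquad \abs{h}_d=\max_{0\le i\le d}\ \max_{\theta\in\R}\ \bigl|\widetilde h^{(i)}(\theta)\bigr| . \]
The Chebyshev polynomials are determined by $\widetilde T_n(\theta)=\cos n\theta$, so that $\abs{T_n}_d=n^d$ for $n\ge1$. The Chebyshev coefficients and the truncated expansion of $f$ are
\begin{equation} \label{eqn:coef}
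 \alpha_n[f]=\frac2\pi\int_0^\pi f(\cos\theta)\cos n\theta\,d\theta, \qquad \SN(f)=\sumd{N}\alpha_n[f]\,T_n ,
\end{equation}
where the prime gives weight $\frac12$ to the term $n=0$.

For an integer $r\ge1$, we write $f\in BV^r$ if $f\in C^{r-1}([-1,1])$, $f^{(r-1)}$ is absolutely continuous, and its derivative agrees almost everywhere with a function $f^{(r)}$ of bounded variation. The only estimate needed for the rates is the following textbook fact on Fourier series.

\begin{lemma} \label{lem:fourier}
Let $f\in BV^r$. Then $\widetilde f^{(r)}$ has finite variation $V$ over a period, and $\abs{\alpha_n[f]}\le V/(\pi n^{r+1})$ for $n\ge1$. Moreover, for integers $0\le d<r$ and $N\ge1$,
\begin{equation} \label{eqn:tail}
 \abs{f-\SN(f)}_d\ \le\ \sum_{n>N}n^d\abs{\alpha_n[f]}\ \le\ \frac{V}{\pi(r-d)}\,\frac1{N^{r-d}} .
\end{equation}
\end{lemma}
Appendix~\ref{apx:fourier} recalls the proof.

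Throughout, $A\in\R^{k\times k}$ has spectrum $\sigma(A)\subset[-1,1]$, and $\norm{\cdot}$ is any norm on $\R^{k\times k}$. We denote by $m_\lambda$ the size of the largest Jordan block with eigenvalue $\lambda$, and set $m=\max_\lambda m_\lambda$. As in \cite[Table 1]{SS}, $A$ is called \emph{$\delta$-condensed}, for $0<\delta<1$, if $\abs{\lambda}\le1-\delta$ whenever $m_\lambda>1$.

Let $A=Z^{-1}\diag(J_1,\ldots,J_q)Z$ be a Jordan decomposition. For $h\in C^{m-1}([-1,1])$, the standard definition \cite[Definition 1.2]{Higham} is
\begin{equation} \label{eqn:def}
 h(A)=Z^{-1}\diag\bigl(h(J_1),\ldots,h(J_q)\bigr)Z, \qquad h(\lambda I+R)=\sum_{j<m_\lambda}\frac{h^{(j)}(\lambda)}{j!}R^j ,
\end{equation}
where $\lambda I+R$ is a Jordan block of $A$ and $R$ is its nilpotent part. For a polynomial $h$ this agrees with substituting $A$ into $h$. Note that $h(A)$ is linear in $h$, and that
\begin{equation} \label{eqn:vanish}
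 h(A)=0 \quad\text{if}\quad h(x)=o\bigl(\abs{x-\lambda}^{m_\lambda-1}\bigr) \text{ as } x\to\lambda \text{ in } [-1,1], \text{ for every } \lambda\in\sigma(A),
\end{equation}
since all the Taylor coefficients in \eqref{eqn:def} then vanish.

\section{Matrix Chebyshev expansion in the angular variable} \label{sec:main}

In this section we express $h(A)$ through $\widetilde h$, deduce the convergence rates, and then examine the constants.

\subsection{The main lemma}

\begin{definition} \label{def:d}
For $\lambda\in\sigma(A)$, let $\theta_\lambda=\arccos\lambda$, and let $\nu_\lambda$ be the order of the zero of $\cos\theta-\lambda$ at $\theta_\lambda$. Thus $\nu_\lambda=1$ if $\abs{\lambda}<1$, and $\nu_\lambda=2$ if $\abs{\lambda}=1$. We set
\[ d(A)=\max_{\lambda\in\sigma(A)}\nu_\lambda(m_\lambda-1). \]
\end{definition}
Clearly $m-1\le d(A)\le 2m-2$, and $d(A)=m-1$ if $A$ is $\delta$-condensed.

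\begin{lemma} \label{lem:main}
For every integer $d\ge d(A)$ there is a constant $K=K(A,d,\norm{\cdot})$ such that
\[ \norm{h(A)}\le K\abs{h}_d , \qquad h\in C^d([-1,1]). \]
\end{lemma}
\begin{proof}
Let $Lh$ be the finite list of numbers $\widetilde h^{(i)}(\theta_\lambda)$, where $\lambda\in\sigma(A)$ and $0\le i\le d$. Suppose that $Lh=0$. As $x\to\lambda$, the angle $\theta=\arccos x$ tends to $\theta_\lambda$, and $\abs{x-\lambda}$ is comparable to $\abs{\theta-\theta_\lambda}^{\nu_\lambda}$. Taylor's theorem for $\widetilde h$ gives
\[ h(x)=\widetilde h(\theta)=o\bigl(\abs{\theta-\theta_\lambda}^{d}\bigr)=o\bigl(\abs{x-\lambda}^{d/\nu_\lambda}\bigr). \]
Since $d/\nu_\lambda\ge m_\lambda-1$, we get $h(A)=0$ from \eqref{eqn:vanish}.

Consequently, $Lh\mapsto h(A)$ is a well-defined linear map on the range of $L$. This range is finite-dimensional, so the map is bounded, and $\norm{h(A)}\le K\norm{Lh}_\infty\le K\abs{h}_d$.
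\end{proof}

\subsection{Convergence and its rate}

\begin{theorem} \label{thm:main}
Let $A$ have spectrum in $[-1,1]$, let $r>d\ge d(A)$ be integers, and let $f\in BV^r$. Then
\[ M_d(A)=\sup_{n\ge1}\,n^{-d}\norm{T_n(A)} \]
is finite, the matrix Chebyshev expansion $\sum'_{n}\alpha_n[f]T_n(A)$ converges absolutely to $f(A)$, and
\begin{equation} \label{eqn:main}
 \norm{\SN(f)(A)-f(A)}\le\frac{M_d(A)\,V}{\pi(r-d)}\,\frac{1}{N^{r-d}}, \qquad N\ge1,
\end{equation}
with $V$ as in Lemma~\ref{lem:fourier}. One may always take $d=2m-2$, and one may take $d=m-1$ if $A$ is $\delta$-condensed.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:main} with $h=f-\SN(f)$, together with \eqref{eqn:tail}, gives \eqref{eqn:main} with $K$ in place of $M_d(A)$. This proves convergence to $f(A)$ at the stated rate. The same lemma with $h=T_n$ gives $M_d(A)\le K$. Hence
\[ \sum_{n>N}\norm{\alpha_n[f]T_n(A)}\le M_d(A)\sum_{n>N}n^d\abs{\alpha_n[f]}, \]
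and \eqref{eqn:tail} yields absolute convergence and the stated constant.
\end{proof}

This establishes every rate in Table~\ref{tab:results}. The choice $d=d(A)$ also covers the intermediate cases of \cite[Remark 3]{SS}, in which the blocks at $\pm1$ are nontrivial but smaller than $m$.

\begin{remark}
For $N\ge r$, one may replace $V$ in \eqref{eqn:main} by $c_rW$, where $W$ is the variation of $f^{(r)}$ on $[-1,1]$ and $c_r$ depends only on $r$. Indeed, subtracting a polynomial of degree at most $r$ from $f$ changes neither $W$ nor the error, so we may assume that $f^{(j)}(0)=0$ for $j\le r$. Each of these derivatives then has supremum at most $W$ and variation at most $2W$, and the chain rule \eqref{eqn:chain} gives $V\le c_rW$.
\end{remark}

\subsection{Constants which do not involve the matrix size}

The rates are now proved, and what remains concerns only the values of the constants. We need a crude form of a classical bound on $T_n^{(j)}$, cf.\ \cite[Chapter 1]{Rivlin}. The identity
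\[ T_n'(\cos\theta)=n\,\frac{\sin n\theta}{\sin\theta}=n\sum_{i=0}^{n-1}\cos\bigl((n-1-2i)\theta\bigr) \]
shows that $T_n'$ is a sum of $n^2$ Chebyshev polynomials of lower degree, counted with repetition. Iterating, $T_n^{(j)}$ is a sum of at most $n^{2j}$ Chebyshev polynomials, and so
\begin{equation} \label{eqn:crude}
 \bigl|T_n^{(j)}(x)\bigr|\le n^{2j}, \qquad x\in[-1,1],\quad n\ge1 .
\end{equation}

We first check that $M_d(A)$ obeys the same estimates as the constants that arise in the proofs of \cite[Theorem 3.7 and Corollary 3.8]{SS}, so that nothing is lost by the indirect proof of Lemma~\ref{lem:main}.

\begin{corollary} \label{cor:size}
Let $\norm{\cdot}$ be an induced $p$-norm, $1\le p\le\infty$, and let $\kappa=\norm{Z}\norm{Z^{-1}}$. The constant in \eqref{eqn:main} does not change when $A$ is replaced by $\diag(A,\ldots,A)$. Moreover, $M_{2m-2}(A)\le e\kappa$, and if $A$ is $\delta$-condensed then $M_{m-1}(A)\le c\kappa$, where $c$ depends only on $m$ and $\delta$.
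\end{corollary}
\begin{proof}
The norm of a block diagonal matrix is the largest norm of a block. This gives the first claim and, by \eqref{eqn:def},
\[ \norm{T_n(A)}\le\kappa\max_{\lambda\in\sigma(A)}\sum_{j<m_\lambda}\frac{\bigl|T_n^{(j)}(\lambda)\bigr|}{j!} . \]
The second claim follows from \eqref{eqn:crude}. For the third, the terms with $j=0$ are at most $1$, and the others have $\abs{\lambda}\le1-\delta$. On that interval $\arccos$ is smooth, so the chain rule for $\cos(n\arccos x)$ gives $|T_n^{(j)}(\lambda)|\le c_{j,\delta}\,n^j$.
\end{proof}

Finally, we recover the explicit constant of \cite[Theorem 3.9]{SS}. It is stated there for $r=2m+2\ell+1$ and with the larger factor $2/\ell$. Since $d(A)\le 2m-2$, that value of $r$ is always admissible below.

\begin{theorem} \label{thm:integral}
Let $A$ have spectrum in $[-1,1]$, let $\ell\ge1$ be an integer, and let $f\in BV^r$ with $r\ge d(A)+2\ell+3$. Then the series
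\[ G(t)=\sum_{n=1}^\infty\alpha_n[f]\,T_n(A)\,T_n^{(\ell+1)}(t) \]
converges uniformly on $[-1,1]$, and
\[ \norm{\SN(f)(A)-f(A)}\le\left(\frac{2}{\pi\ell}\int_{-1}^1\norm{G(t)}dt\right)\frac1{(N-\ell)^\ell}, \qquad N>\ell . \]
\end{theorem}
The proof is in Appendix~\ref{apx:integral}. As in \cite{SS}, we regard the terms of the matrix expansion as Chebyshev coefficients in a new variable $t$. The usual recurrence for Chebyshev coefficients, cf.\ \cite[Chapter 7]{Trefethen}, bounds them by the triangle inequality alone, so no reduction to scalars is needed.

\section{Examples} \label{sec:examples}

\subsection{A Jordan block of size two}

For a block $J=\lambda I+R$ of size two, $h(J)=h(\lambda)I+h'(\lambda)R$, and the linear map in the proof of Lemma~\ref{lem:main} can be written down:
\[ h(J)=\widetilde h(\theta_\lambda)\,I-\frac{\widetilde h'(\theta_\lambda)}{\sin\theta_\lambda}\,R \quad (\abs{\lambda}<1), \qquad\qquad h(J)=\widetilde h(0)\,I-\widetilde h''(0)\,R\quad(\lambda=1). \]
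In the second case $\widetilde h'(0)=0$ for every $h$, and $h'(1)$ first appears in $\widetilde h''(0)$. Taking $h=T_n$ gives $T_n(J)=I+n^2R$, so for this block the value $d=2$ in Lemma~\ref{lem:main} cannot be lowered.

\subsection{The dependence of the constants on the matrix}

Let $A=sR$, with $R$ as above and $s\ne0$, so that $k=m=2$ and $\sigma(A)=\{0\}$. Let $N$ be even and $f=T_{N+1}$. Then $\SN(f)=0$, and
\[ \norm{\SN(f)(A)-f(A)}=(N+1)\abs{s}\norm{R}, \]
which is unbounded in $s$. Thus the constant in any of the bounds of Table~\ref{tab:results} must depend on $A$. In \cite{SS} this dependence enters through the condition number of $Z$ or through $G$, and in Theorem~\ref{thm:main} it enters through $M_d(A)$.

\begin{appendices}

\section{Complementary proofs} \label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:fourier}} \label{apx:fourier}

\begin{proof}
Since $f^{(r)}$ is bounded, $f,\ldots,f^{(r-1)}$ are Lipschitz. By the chain rule, $\widetilde f^{(r-1)}$ is Lipschitz too, and almost everywhere
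\begin{equation} \label{eqn:chain}
 \widetilde f^{(r)}(\theta)=\sum_{j=1}^r w_j(\theta)\,f^{(j)}(\cos\theta),
\end{equation}
with trigonometric polynomials $w_j$ depending only on $r$. We use the right-hand side as the representative of $\widetilde f^{(r)}$. It has finite variation $V$ on $[-\pi,\pi]$, because the cosine is monotone on each half of this interval.

Now integrate $\alpha_n[f]=\frac1\pi\int_{-\pi}^\pi\widetilde f(\theta)\cos n\theta\,d\theta$ by parts $r+1$ times, the last time in the Stieltjes sense. The boundary terms cancel by periodicity, which leaves $\abs{\alpha_n[f]}\le V/(\pi n^{r+1})$. The continuous even function $\widetilde f$ thus has summable Fourier coefficients and equals its cosine series, so that
\[ \bigl(f-\SN(f)\bigr)(\cos\theta)=\sum_{n>N}\alpha_n[f]\cos n\theta . \]
For $d<r$ we have $\sum_{n>N}n^d\abs{\alpha_n[f]}\le\frac V\pi\int_N^\infty x^{d-r-1}dx<\infty$. The series may therefore be differentiated $d$ times term by term, and \eqref{eqn:tail} follows.
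\end{proof}

\subsection{Proof of Theorem~\ref{thm:integral}} \label{apx:integral}

\begin{proof}
Let $u$ be a polynomial with matrix coefficients, and define $\alpha_n[u]$ by \eqref{eqn:coef}. For $n\ge1$, one integration by parts gives
\begin{equation} \label{eqn:parts}
 \alpha_n[u]=\frac{2}{\pi n}\int_0^\pi u'(\cos\theta)\sin\theta\,\sin n\theta\,d\theta=\frac{\alpha_{n-1}[u']-\alpha_{n+1}[u']}{2n} .
\end{equation}
It follows that
\begin{equation} \label{eqn:poly}
 \norm{\alpha_n[u]}\le\frac{2}{\pi(n-j)^{j+1}}\int_{-1}^1\bigl\lVert u^{(j+1)}(t)\bigr\rVert\,dt, \qquad n>j\ge0 .
\end{equation}
Indeed, the case $j=0$ comes from the middle expression in \eqref{eqn:parts} and $\abs{\sin n\theta}\le1$. For $j\ge1$, apply the case $j-1$ to $u'$ in the last expression, and use $n\pm1-(j-1)\ge n-j$ and $n\ge n-j$.

Put $X_n=\alpha_n[f]T_n(A)$. By Lemma~\ref{lem:fourier} and Theorem~\ref{thm:main}, $\norm{X_n}=O(n^{d(A)-r-1})=O(n^{-2\ell-4})$. In view of \eqref{eqn:crude}, the series for $G$ converges uniformly. Apply \eqref{eqn:poly} with $j=\ell$ to $u(t)=\sum_{i=1}^PX_iT_i(t)$, for which $\alpha_n[u]=X_n$ when $1\le n\le P$, and let $P\to\infty$. We obtain
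\[ \norm{X_n}\le\frac{2}{\pi(n-\ell)^{\ell+1}}\int_{-1}^1\norm{G(t)}dt, \qquad n>\ell . \]
By Theorem~\ref{thm:main}, $f(A)-\SN(f)(A)=\sum_{n>N}X_n$. The claim follows since $\sum_{n>N}(n-\ell)^{-\ell-1}\le\frac1\ell(N-\ell)^{-\ell}$.
\end{proof}

\end{appendices}

\end{document}
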